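\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\ball}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\title{On memoryless stabilization of sampled systems\\ under measurement errors: a logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a static sample-and-hold feedback built from a non-smooth control Lyapunov function, the classical guarantees allow only measurement errors proportional to the sampling time $\delta$. We show that drawing the action at random, with no memory, replaces $\delta$ by $1/\log(1/\delta)$.
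The plant is an It\^o equation with smooth coefficients, a compact action set and a continuous control Lyapunov function. Its diffusion may be degenerate, control-dependent or zero. The errors, of size $\eps$, may be biased and correlated, but must be independent of the controller's random draws.
For bounded data, one fixed softmax policy retains the mean Lyapunov decay, up to any prescribed loss of rate, from every initial state and for all small $\eps$ and $\delta$, with no relation between the two. The price is a transient logarithmic in $1/\delta$. Under Gaussian errors of a known level, a deterministic policy does the same. If, in addition, the diffusion is control-independent and the required rate exceeds what smooth Lyapunov functions can achieve, then the least transient over all memoryless policies has order $\eps\log(1/\delta)$, up to additive constants.
Without boundedness, for a proper, positive definite Lyapunov function with positive definite decay, we obtain practical stabilization in probability on finite horizons under errors of order $1/\log(1/\delta)$. This covers all asymptotically controllable deterministic plants of the class. The order is optimal when the convexified deterministic dynamics violate Brockett's condition.
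\end{abstract}

\section{Introduction}\label{sec:intro}

Many controllable systems, wheeled robots among them, have no continuous stabilizing feedback \cite{Brockett}. They do have continuous control Lyapunov functions (CLF) \cite{Sontag83}, from which Clarke et al.\ \cite{CLSS} built discontinuous feedbacks that stabilize in the sample-and-hold (S\&H) mode. The weak point of these feedbacks is the measurement. Ledyaev and Sontag \cite{LS} proved that a static feedback which tolerates small measurement errors under arbitrarily fast sampling exists only if a smooth CLF does. Otherwise, the guarantees of Sontag \cite{Clocks} and of Clarke et al.\ \cite{CLRS} require errors of order $\delta$, the sampling time. The established remedies slow the sampling down \cite{Clocks} or give the controller an internal state \cite{Prieur,GT}, possibly a randomly updated one \cite{HST}.

For stochastic plants, Cesaroni \cite{Cesaroni} derived open-loop stabilizability from non-smooth CLFs. Osinenko and Yaremenko \cite{OY} studied the S\&H mode. They used a smooth Lyapunov function for Brownian noise, passed to bounded noise for non-smooth ones (see also \cite{OYM}), and left measurement noise open. Recently, Sun et al.\ \cite{Sun} proved sampled stabilization with high probability for locally Lipschitz feedback and exact measurements.

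We ask how much measurement error a policy with \emph{no internal state} can tolerate under fast sampling. The plant is
\begin{equation}\label{eqn:sys}
\diff X_t=f(X_t,U_t)\diff t+\sigma(X_t,U_t)\diff W_t,\qquad X_0=x_0\in\R^n,
\end{equation}
where $W$ is a standard $d$-dimensional Brownian motion and $U_t$ takes values in a compact set $\U\subset\R^m$. We allow $\sigma=0$, and to our knowledge the results are new in that case too.

\textbf{Contribution.} For bounded data (Definition \ref{dfn:bounded}), Theorem \ref{thm:main} turns a non-smooth CLF into a softmax policy with a temperature $\nu$. This policy tolerates errors of size $\eps\ll\nu$ that are independent of its random draws. Fast sampling costs it a single term $(2n+1)\nu\log(1/\delta)$, which does not grow with time. Hence the obstruction of \cite{LS} does not affect long-run averages (Corollary \ref{crl:long}). For a proper, positive definite CLF with positive definite decay, localization gives practical stabilization under errors of order $1/\log(1/\delta)$ (Corollary \ref{crl:semi}). Unlike the guarantees of \cite{Clocks,CLRS}, this one holds in probability and on a prescribed finite horizon.

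Section \ref{sec:appl} shows that the logarithm cannot be removed. Theorem \ref{thm:sharp} is a quantitative counterpart of the Ledyaev--Sontag theorem for bounded data and Gaussian errors. Its upper and lower bounds match when $\sigma$ does not depend on the control. Corollary \ref{crl:brockett} treats deterministic systems that violate Brockett's condition.

\textbf{Notation}: $\ball_r$ is the closed ball of radius $r$ about the origin, $\co$ is the convex hull, and $a\land b=\min\{a,b\}$. Gradients are rows. By $\mathcal S$ we denote the smooth functions on $\R^n$ whose derivatives of every positive order are bounded. By mollification, every uniformly continuous function is a uniform limit of functions in $\mathcal S$. Constants $c,C>0$ may change from line to line.

\textbf{Abbreviations}: CLF and S\&H as above; ``almost surely'': a.s.

\section{Preliminaries}\label{sec:prelim}

Throughout, $f$ and $\sigma$ are infinitely differentiable in $x$, and they and their $x$-derivatives are continuous in $(x,u)$. For $u\in\U$, put
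\[
\A^u\varphi(x)=\nabla\varphi(x)f(x,u)+\tfrac12\tr\big(\sigma^\top(x,u)\nabla^2\varphi(x)\sigma(x,u)\big).
\]

\begin{dfn}[Control Lyapunov function]\label{dfn:clf}
Let $L\ge0$ and $\alpha$ be continuous functions on $\R^n$. We call $L$ a CLF with decay rate $\alpha$ if
\[
\min_{u\in\U}\A^u\varphi(x)\le-\alpha(x)
\]
whenever $\varphi\in\mathcal C^2$ and $L-\varphi$ has a local minimum at $x$.
\end{dfn}

\begin{rem}\label{rem:clf}
This is the viscosity form of the decay condition, cf.\ \cite{Cesaroni}. The rate may change sign, so $\alpha(x)=\alpha_3(\nrm x)-\bar\Sigma$ with a noise floor $\bar\Sigma$, as in \cite{OY}, is allowed. If $\sigma=0$ and the system is asymptotically controllable with controls in $\U$, then there is a radially unbounded CLF with $L$ and $\alpha$ positive definite \cite{Sontag83,CLSS}. The condition at $x=0$ holds because convergence to the origin forces $0\in\co f(0,\U)$.
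\end{rem}

\begin{dfn}[Bounded data]\label{dfn:bounded}
The data are called bounded if $f,\sigma,\alpha,L$ are uniformly continuous, and $f,\sigma,\alpha$ and each $x$-derivative of $f,\sigma$ are bounded. The function $L$ may be unbounded.
\end{dfn}

A \emph{policy} is a Borel probability kernel $\pi(\diff u\,|\,y)$ from $\R^n$ to $\U$. It is \emph{deterministic} if it is given by a map $\mu:\R^n\to\U$. In the S\&H mode with errors $e_k$,
\begin{equation}\label{eqn:SH}
Y_k=X_{k\delta}+e_k,\qquad U_{k\delta}\sim\pi(\,\cdot\,|\,Y_k),\qquad U_t=U_{k\delta}\quad\text{for }t\in[k\delta,(k+1)\delta).
\end{equation}
The action is a function of $Y_k$ and a random number $\omega_k$. The $\omega_k$ are independent and uniform on $[0,1]$. Thus a policy sees neither the time nor any earlier measurement or action.

\begin{dfn}[Errors of level $\eps$]\label{dfn:errors}
Let $\mathcal G_k$ be generated by $W_s$, $s\le k\delta$, and $e_0,\dots,e_{k-1}$. The errors have level $\eps>0$ if:
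\begin{enumerate}
\item the pair $(W,\{e_k\}_k)$ is independent of $\{\omega_k\}_k$;
\item for each $k$, the increments of $W$ after $k\delta$ are independent of $(\mathcal G_k,e_k)$;
\item for each $k$, $\E[\exp(\nrm{e_k}/\eps)\,|\,\mathcal G_k]\le3$.
\end{enumerate}
\emph{Gaussian errors of level $\eps$} are $e_k=c_n\eps\xi_k$. Here the $\xi_k$ are standard normal vectors, independent of each other and of $(W,\{\omega_k\}_k)$, and $c_n$ is defined by $\E\exp(c_n\nrm{\xi_0})=3$.
\end{dfn}

\begin{rem}
Every deterministic sequence with $\nrm{e_k}\le\eps$ has level $\eps$, even one chosen with knowledge of the policy, $x_0$ and $\delta$. The errors may also react to the past of $W$. They may not react to the controller's draws. For a deterministic policy this restriction is void, since the trajectory does not depend on the draws.
\end{rem}

\begin{rem}\label{rem:restart}
Let $\mathcal F_k$ be generated by $\mathcal G_k$ and $\omega_0,\dots,\omega_{k-1}$, and write $\E_k=\E[\,\cdot\,|\,\mathcal F_k]$. Conditionally on $\mathcal F_k$, the system after time $k\delta$ is again of the form \eqref{eqn:sys}--\eqref{eqn:SH} with errors of level $\eps$. So estimates that are uniform in $x_0$ and in the errors can be restarted at sampling instants.
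\end{rem}

\section{Main theorem}\label{sec:main}

\begin{thm}[Robust decay without memory]\label{thm:main}
Let $L$ be a CLF with decay rate $\alpha$, and let the data be bounded. For every $\eta>0$ there are a finite set $\mathcal I$, functions $\phi_i\in\mathcal S$, actions $u_i\in\U$ $(i\in\mathcal I)$ and a constant $C$ such that the following holds for all $\nu\in(0,1]$ and $0<\eps\le\nu/C$.

\emph{(i)} Let the policy choose $u_i$ with probability
\begin{equation}\label{eqn:softmax}
p_i(y)=\frac{\exp(-\phi_i(y)/\nu)}{\sum_{j\in\mathcal I}\exp(-\phi_j(y)/\nu)}.
\end{equation}
Then, for all $\delta\in(0,1]$, all $x_0$, all errors of level $\eps$, all $t\ge0$ and all stopping times $\tau\le t$ of the filtration of $X$,
\begin{equation}\label{eqn:main}
\E\Big[L(X_\tau)+\int_0^\tau\alpha(X_s)\diff s\Big]\le L(x_0)+(2n+1)\nu\log\frac1\delta+(1+t)\Big[\eta+C\Big(\nu+\frac\eps\nu+\sqrt\delta\Big)\Big].
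\end{equation}

\emph{(ii)} There is a deterministic policy with finitely many values, depending on $\eta,\nu,\eps$ but not on $\delta$, for which \eqref{eqn:main} holds for all such $\delta,x_0,t,\tau$ under Gaussian errors of level $\eps$.
\end{thm}

\begin{proof}
There are four parts. We construct the $\phi_i$, bound the total effect of switching between them by a time reversal, carry out the S\&H analysis, and remove the randomization. Constants depend only on the data and on $\eta$.

\textbf{Settings.} We construct $\phi_i,u_i$ and $\beta>0$ such that
\begin{equation}\label{eqn:pieces}
|\phi_i-L|\le\frac\eta3,\qquad \A^{u_i}\phi_i\le-\alpha+\frac\eta3+\beta g_i,\qquad\text{where }g_i:=\phi_i-\min_j\phi_j.
\end{equation}
In this part, a control is any $\U$-valued process progressively measurable for the filtration of $W$. Put $\eta_0=\eta/24$. Choose $T\in(0,1]$ so small that
\begin{equation}\label{eqn:short}
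\E|L(X_s)-L(x)|+s\sup|\alpha|\le\eta_0
\end{equation}
for all $s\le T$, all initial states $x$ and all controls. Define
\[
\mathcal J_x(U)=\E\Big[L(X_T)-L(x)+\int_0^T\alpha(X_s)\diff s\Big].
\]
The value function for the terminal cost $L$ and the running cost $\alpha$ is a viscosity solution of $\partial_tv=\min_u\A^uv+\alpha$ with $v(0,\cdot)=L$. For this equation, a subsolution of polynomial growth lies below every supersolution of polynomial growth that dominates it at $t=0$. Both facts are in \cite[Sections 4.3--4.4]{Pham}. By Definition \ref{dfn:clf}, $L$ is a supersolution. Therefore $\inf_U\mathcal J_x(U)\le0$ for every $x$.

The family $\{\mathcal J_x\}_x$ is totally bounded in the supremum norm over controls. Indeed, by the Arzel\`a--Ascoli theorem, every sequence of points $x$ has a subsequence along which $f(x+\cdot,\cdot)$, $\sigma(x+\cdot,\cdot)$, $\alpha(x+\cdot)$ and $L(x+\cdot)-L(x)$ converge locally uniformly. By Gr\"onwall's inequality and the uniform moment bounds for $X_s-x$, the $\mathcal J_x$ then converge uniformly in $U$.

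Every control is a limit, in $\diff t\otimes\diff\PP$-measure, of adapted step controls on dyadic grids with finitely many values, and $\mathcal J_x$ is continuous under such limits. Apply this to a finite net of $\{\mathcal J_x\}_x$. We obtain a finite set $\U_0\subset\U$ and a step $h=T/J$ such that, for \emph{every} $x$, some $\U_0$-valued control with step $h$ has $\mathcal J_x(U)\le\eta_0T$.

Choose $v_0,\alpha_0\in\mathcal S$ with $|v_0-L|\le\eta_0T$ and $\alpha-5\eta_0\le\alpha_0\le\alpha-4\eta_0$. Let $X^{x,u}$ be the solution from $x$ under the constant control $u$, and put
\[
S^u_sv(x)=\E\Big[v(X^{x,u}_s)+\int_0^s\alpha_0(X^{x,u}_r)\diff r\Big],\qquad \mathcal Tv=\min_{u\in\U_0}S^u_hv.
\]
By backward induction, $\mathcal T^Jv_0$ is at most the cost of any of the above step controls. Thus
\[
\mathcal T^Jv_0\le L-2\eta_0T\le v_0-\eta_0T.
\]
If $v_j\in\mathcal S$, then $\mathcal Tv_j$ is Lipschitz. So we can recursively choose $v_{j+1}\in\mathcal S$ with $\mathcal Tv_j\le v_{j+1}\le\mathcal Tv_j+\eta_0h$. Then $0\le v_j-\mathcal T^jv_0\le\eta_0jh$. In particular, $v_J\le v_0$.

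By Kolmogorov's equation, $S^u_sv_j\in\mathcal S$ and $\partial_sS^u_sv_j=\A^uS^u_sv_j+\alpha_0$. Also, $|\partial_s^2S^u_sv_j|\le\sup|\A^u(\A^uv_j+\alpha_0)|$. Hence, for a sufficiently small $h'$ with $h/h'$ an integer,
\begin{equation}\label{eqn:clock}
\A^uS^u_sv_j\le-\alpha_0+\eta_0+\frac{S^u_sv_j-S^u_{s-h'}v_j}{h'},\qquad u\in\U_0,\ 0\le j<J,\ s\in\{h',2h',\dots,h\}.
\end{equation}
Let $\mathcal I$ be the set of these triples $i=(u,j,s)$. Put $u_i=u$, $\phi_i=S^u_sv_j$ and $\beta=1/h'$.

For $1\le j\le J$ we have $v_j\ge\mathcal Tv_{j-1}\ge\min_i\phi_i$, and $v_0\ge v_J$. So the function $S^u_{s-h'}v_j$ in \eqref{eqn:clock} is always at least $\min_i\phi_i$. This gives the second inequality in \eqref{eqn:pieces}. Next, $S^u_s\mathcal T^jv_0$ is the expected cost of a control over the time $s+jh\le T$. By \eqref{eqn:short}, it is within $7\eta_0$ of $L$. Hence $|\phi_i-L|\le8\eta_0$, and \eqref{eqn:pieces} is proved.

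Let $K\ge1$ bound all $\nrm{\nabla\phi_i}$, and assume $\eps\le\nu/(6K)$. Define
\[
V=-\nu\log\Big(\frac1{|\mathcal I|}\sum_j\exp(-\phi_j/\nu)\Big).
\]
Then $|V-L|\le\eta/3$, $\nrm{\nabla V}\le K$ and $\nu\log p_i=V-\phi_i-\nu\log|\mathcal I|$. In particular, $\log p_i$ is $2K/\nu$-Lipschitz. Since $g_i\le-\nu\log p_i$,
\begin{equation}\label{eqn:gap}
\sum_ip_ig_i\le\nu\log|\mathcal I|.
\end{equation}

To prepare for (ii), we prove \eqref{eqn:main} for a slightly more general rule. At step $k$, the action is $u_{I_k}$, where $I_k$ is drawn by means of $\omega_k$ with probabilities $\pi_i(X_{k\delta},e_k)$. These weights are continuous, sum to one, and satisfy
\begin{equation}\label{eqn:weights}
\pi_i(x,e)=p_i(x+e)\exp w_i(x,e),\qquad |w_i|,\ \nrm{\nabla_xw_i},\ \nrm{\nabla_x^2w_i}\le1.
\end{equation}
Part (i) is the case $w_i=0$. Put $N=\lceil t/\delta\rceil$ and $\kappa=\lceil\tau/\delta\rceil$. Then $\kappa\le N$, $N\delta\le1+t$ and $\{k<\kappa\}\in\mathcal F_k$.

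\textbf{Time reversal.} We claim that
\begin{equation}\label{eqn:reversal}
\nu\,\E\sum_{k<\kappa}\log\frac{\pi_{I_k}(X_{(k+1)\delta},e_k)}{\pi_{I_k}(X_{k\delta},e_k)}\le(2n+1)\nu\log\frac1\delta+C(1+t)(\nu+\delta).
\end{equation}
An It\^o equation with smooth coefficients whose derivatives are bounded generates a flow of diffeomorphisms of $\R^n$ \cite[Section 4.6]{Kunita}. Let $\Phi_k^i$ be the flow map over $[k\delta,(k+1)\delta]$ for the constant control $u_i$. It is a function of $W$, and $X_{(k+1)\delta}=\Phi_k^{I_k}(X_{k\delta})$.

Let $\zeta$ be uniform on $\ball_\rho$ and independent of everything else. Let $\tilde X$ solve \eqref{eqn:sys} from $x_0+\zeta$, with the same $W$ and \emph{the same actions} as $X$. By Gr\"onwall's inequality, $\E\nrm{\tilde X_s-X_s}\le\rho\exp(C_1s)$ for a constant $C_1$. We take $\rho=\delta^2\exp(-C_1(1+t))$, so that
\begin{equation}\label{eqn:close}
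\E\nrm{\tilde X_s-X_s}\le\delta^2,\qquad s\le N\delta.
\end{equation}
Let $q$ be the probability density proportional to $\exp(-\nrm{y-x_0})$. Define
\[
D_k=\prod_{j<k}\det\nabla\Phi_j^{I_j}(\tilde X_{j\delta}),\qquad
M_k=\vol(\ball_\rho)\,q(\tilde X_{k\delta})\,D_k\prod_{j<k}\frac{\pi_{I_j}(\tilde X_{(j+1)\delta},e_j)}{\pi_{I_j}(X_{j\delta},e_j)}.
\]

We show that $\E M_k\le1$. Condition on $W$ and on all the errors. This fixes the maps $\Phi_j^i$. By the first item of Definition \ref{dfn:errors}, the conditional probability that $(I_0,\dots,I_{k-1})$ equals a given word $\mathbf i=(i_0,\dots,i_{k-1})$ is the product of the denominators in $M_k$, whatever the value of $\zeta$. Thus the conditional expectation of $M_k$ is
\[
\sum_{\mathbf i}\int_{x_0+\ball_\rho}q(z_k)\,\det\frac{\partial z_k}{\partial z_0}\,\prod_{j<k}\pi_{i_j}(z_{j+1},e_j)\diff z_0,\qquad z_{j+1}=\Phi_j^{i_j}(z_j).
\]
In each integral, take $z_k$ as the variable and enlarge the domain to $\R^n$. This gives the upper bound
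\[
\int_{\R^n}q(z_k)\sum_{\mathbf i}\prod_{j<k}\pi_{i_j}(z_{j+1},e_j)\diff z_k,\qquad z_j=(\Phi_j^{i_j})^{-1}(z_{j+1}).
\]
Now $z_{j+1}$ depends only on $z_k$ and $i_{j+1},\dots,i_{k-1}$. Summing over $i_0$, then over $i_1$, and so on, we see that the sum equals one. Hence $\E M_k\le1$, and Jensen's inequality yields
\begin{equation}\label{eqn:jensen}
\E\log M_\kappa\le\log\sum_{k=0}^N\E M_k\le\log(N+1)\le\log\frac1\delta+1+t.
\end{equation}

We now estimate the factors of $M_\kappa$. By Liouville's formula, $\log D_k$ is the value at time $k\delta$ of an It\^o process with the differential
\[
\Big(\tr\nabla_xf-\tfrac12\sum_l\tr\big((\nabla_x\sigma_l)^2\big)\Big)\diff s+\sum_l\tr(\nabla_x\sigma_l)\diff W^l_s,
\]
where $\sigma_l$ are the columns of $\sigma$ and the coefficients are evaluated at $(\tilde X_s,U_s)$. These coefficients are bounded, as are $f$ and $\sigma$. So
\[
\E|\log D_\kappa|+\E|\log q(\tilde X_{\kappa\delta})|\le C(1+t).
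\]
Also, $-\log\vol(\ball_\rho)\le2n\log(1/\delta)+C(1+t)$. Finally, $\log\pi_i(\cdot,e)$ is $C/\nu$-Lipschitz. By \eqref{eqn:close}, replacing $\tilde X$ by $X$ in the last product changes $\E\log M_\kappa$ by at most $CN\delta^2/\nu\le C(1+t)\delta/\nu$. Inserting these bounds into \eqref{eqn:jensen} proves \eqref{eqn:reversal}.

\textbf{S\&H analysis.} For every $i$ and $e$,
\begin{equation}\label{eqn:split}
\begin{aligned}
V(x)&=G_i(x,e)+\nu\log\pi_i(x,e)+\nu\log|\mathcal I|,\\
G_i(x,e)&:=\phi_i(x+e)+V(x)-V(x+e)-\nu w_i(x,e).
\end{aligned}
\end{equation}
On step $k$ we use this identity with $i=I_k$ and $e=e_k$. The increments of $\nu\log\pi_i$ are covered by \eqref{eqn:reversal}. It remains to bound those of $G_i$.

Differentiation gives $\nabla V=\sum_jp_j\nabla\phi_j$ and $\nabla^2V=\sum_jp_j\nabla^2\phi_j-\Gamma/\nu$, where
\[
\Gamma=\tfrac12\sum_{j,l}p_jp_l(\nabla\phi_j-\nabla\phi_l)^\top(\nabla\phi_j-\nabla\phi_l).
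\]
Therefore $\A^{u_i}[V(\cdot+e)](x)=b_i(x,e)-Q_i(x,e)$, with
\begin{align*}
b_i(x,e)&=\sum_jp_j(x+e)\,\A^{u_i}[\phi_j(\cdot+e)](x),\\
Q_i(x,e)&=\frac1{2\nu}\tr\big(\sigma^\top(x,u_i)\Gamma(x+e)\sigma(x,u_i)\big)\ge0.
\end{align*}
The function $b_i$ is bounded by $C$ and is $C/\nu$-Lipschitz in $e$. Put $z(e)=2K\nrm e/\nu$. In $\Gamma(x+e)$, first move the gradients from $x+e$ to $x$, which costs $C\nrm e$. Then use $p_j(x+e)\le p_j(x)\exp z(e)$. This shows that
\[
Q_i(x,e)\le\exp(2z(e))\,Q_i(x,0)+C\nrm e/\nu.
\]
Moreover, $\A^{u_i}[\phi_i(\cdot+e)]\le\A^{u_i}\phi_i+C\nrm e$. Together with \eqref{eqn:pieces} and \eqref{eqn:weights}, these bounds give
\begin{equation}\label{eqn:pointwise}
\A^{u_i}G_i(x,e)+\alpha(x)\le\frac\eta3+\beta g_i(x)+C\Big(\nu+\frac{\nrm e}\nu\Big)+\big(\exp(2z(e))-1\big)Q_i(x,0).
\end{equation}

We average \eqref{eqn:pointwise} along step $k$. By Definition \ref{dfn:errors}, $\E_k\nrm{e_k}\le\eps\log3$. The functions $g_i$ are $2K$-Lipschitz, and $\pi_i(X_{k\delta},e_k)\le3p_i(Y_k)$. So \eqref{eqn:gap} implies, for $s\in[k\delta,(k+1)\delta]$,
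\begin{equation}\label{eqn:gapk}
\E_kg_{I_k}(X_s)\le3\nu\log|\mathcal I|+2K\,\E_k\nrm{X_s-Y_k}\le C(\nu+\eps+\sqrt\delta).
\end{equation}

The last term in \eqref{eqn:pointwise} needs more care, because $Q_i$ can be of order $1/\nu$. Write $z=z(e_k)$, $p_i=p_i(X_{k\delta})$, $\pi_i=\pi_i(X_{k\delta},e_k)$ and $\lambda=6K\eps/\nu\le1$. Jensen's inequality gives $\E_k\exp(3z)\le3^\lambda\le1+2\lambda$ and $\E_k\exp(-z)\ge1/3$. Since $\frac13p_i\exp(-z)\le\pi_i\le3p_i\exp z$,
\[
\E_k\big[\pi_i(\exp(2z)-1)\big]\le3p_i\,\E_k[\exp(3z)-1]\le6\lambda p_i\le54\lambda\,\E_k\pi_i.
\]
Let $\Lambda_k=\int_{k\delta}^{(k+1)\delta}Q_{I_k}(X_s,0)\diff s$. Its conditional expectation given $(\mathcal F_k,e_k,I_k)$ is a non-negative function of $(X_{k\delta},I_k)$ alone. Consequently,
\[
\E_k\big[(\exp(2z)-1)\Lambda_k\big]\le54\lambda\,\E_k\Lambda_k.
\]
The sum of the $\Lambda_k$ is bounded in mean uniformly in $\nu$, since It\^o's formula for $V$ gives
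\[
\E\sum_{k<\kappa}\Lambda_k=\E\sum_{k<\kappa}\int_{k\delta}^{(k+1)\delta}b_{I_k}(X_s,0)\diff s-\E[V(X_{\kappa\delta})-V(x_0)]\le C(1+t).
\]
So the last term of \eqref{eqn:pointwise} contributes at most $C(1+t)\eps/\nu$ in total.

Apply It\^o's formula to $G_{I_k}(\cdot,e_k)$ on each step $k<\kappa$. The stochastic integrals have zero mean, by the second item of Definition \ref{dfn:errors} and the boundedness of $\nabla_xG_i$. Summing, and using \eqref{eqn:reversal} and \eqref{eqn:split}--\eqref{eqn:gapk}, we obtain
\[
\E\Big[V(X_{\kappa\delta})+\int_0^{\kappa\delta}\alpha(X_s)\diff s\Big]\le V(x_0)+(2n+1)\nu\log\frac1\delta+(1+t)\Big[\frac\eta3+C\Big(\nu+\frac\eps\nu+\sqrt\delta\Big)\Big].
\]
Replacing $\kappa\delta$ by $\tau$ costs at most $C\sqrt\delta$. Replacing $V$ by $L$ on both sides costs at most $2\eta/3$. This proves \eqref{eqn:main} for all weights \eqref{eqn:weights}, and in particular (i).

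\textbf{Removing the randomization.} Fix $\nu$ and $\eps$, and let $\psi$ be the density of the Gaussian error. Partition $\R^n$ into cubes of side $\ell$. Cut each cube into slabs indexed by $\mathcal I$, the volume of slab $i$ being the integral of $p_i$ over the cube. Let $A_i$ be the union of all slabs with index $i$, and set $\mu=u_i$ on $A_i$. Define
\[
r_i(x)=\int\big(\mathbf 1_{A_i}(y)-p_i(y)\big)\psi(y-x)\diff y.
\]
Then $\sum_ir_i=0$. The function $\mathbf 1_{A_i}-p_i$ is bounded by one and has zero mean on every cube. So the Poincar\'e inequality on the cubes gives
\[
\sup\nrm{\nabla^jr_i}\le C\ell\,\nrm{\nabla^{j+1}\psi}_{L^1},\qquad j=0,1,2.
\]
By \eqref{eqn:pieces}, $p_i\ge|\mathcal I|^{-1}\exp(-\eta/\nu)$, and $p_i$ has bounded derivatives. Hence, for small $\ell$, the weights $\pi_i(x,e)=p_i(x+e)+r_i(x)$ satisfy \eqref{eqn:weights}. The choice of $\ell$ does not involve $\delta$. Furthermore,
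\[
\int\pi_i(x,e)\psi(e)\diff e=\PP[x+e_k\in A_i].
\]
Since the errors are independent of each other and of $W$, the process $X$ has the same law under these weights as under $\mu$. This proves (ii).
\end{proof}

\begin{rem}
Several ingredients have earlier sources. Piecewise constant controls and switching systems were used to regularize Bellman equations by Krylov \cite{Krylov} and by Barles and Jakobsen \cite{BJ}. The inequalities \eqref{eqn:pieces} resemble the Lyapunov--Metzler inequalities \cite{GC}. The weights \eqref{eqn:softmax} are suggested by the linearity of Rantzer's density criterion \cite{Rantzer}, with $\exp(-\phi_i/\nu)$ as densities. Comparing forward and backward path probabilities is a standard device of stochastic thermodynamics \cite{Crooks}. Density criteria speak about almost every initial state. Here a given state is replaced by a ball so small that the action probabilities can hardly distinguish its points, and the volume of this ball is the main source of the logarithm.
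\end{rem}

\begin{crl}[No lower bound on the sampling time]\label{crl:long}
Under the assumptions of Theorem \ref{thm:main}, for every $\theta>0$ there are $\bar\eps,\bar\delta>0$ and one policy \eqref{eqn:softmax} such that
\[
\limsup_{t\to\infty}\frac1t\int_0^t\alpha(X_s)\diff s\le\theta\quad\text{a.s.}
\]
for all $x_0$, all $\delta\le\bar\delta$ and all errors of level $\bar\eps$. If $\liminf_{\nrm x\to\infty}\alpha(x)>\theta$, then also $\sup_t\E L(X_t)<\infty$. For Gaussian errors of any fixed level $\eps\le\bar\eps$, the policy can be replaced by a deterministic one.
\end{crl}

\begin{proof}
Choose $\eta,\nu,\bar\eps,\bar\delta$, in this order, so that $\bar\eps\le\nu/C$ and the last bracket in \eqref{eqn:main} is at most $\theta$. Fix $\delta\le\bar\delta$ and a multiple $T$ of $\delta$. Put $B=\theta+(2n+1)\nu\log(1/\delta)$ and $L_j=L(X_{jT})$. By Remark \ref{rem:restart}, the variables
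\[
L_{j+1}-L_j+\int_{jT}^{(j+1)T}\alpha(X_s)\diff s
\]
have conditional means at most $B+\theta T$. Their conditional exponential moments are bounded uniformly in $j$, because $|L(x)-L(y)|\le C(1+\nrm{x-y})$. The strong law for martingale differences and $L\ge0$ bound the upper limit by $\theta+B/T$. Let $T\to\infty$.

Under the additional assumption, fix a large $T$. Then $L_{j+1}-L_j$ has conditional mean at most $-1$ whenever $X_{jT}$ lies outside a sufficiently large ball. For small $\lambda>0$, Taylor's formula gives
\[
\E\exp(\lambda L_{j+1})\le(1-\lambda/2)\,\E\exp(\lambda L_j)+C.
\]
So $\E L_j$ is bounded, and hence so is $\E L(X_t)$.
\end{proof}

\begin{crl}[Practical stabilization]\label{crl:semi}
Let $L$ be a radially unbounded CLF with decay rate $\alpha$, both positive definite. The data need not be bounded. For any $0<r<R$ and $\gamma\in(0,1)$ there are $R^*>R$ and $T>0$ with the following property. For every $T'>T$ there are $c,\bar\delta>0$ such that, for each $\delta\le\bar\delta$, some policy \eqref{eqn:softmax} achieves
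\begin{equation}\label{eqn:spec}
\PP\big[X_t\in\ball_{R^*}\text{ on }[0,T']\ \text{ and }\ X_t\in\ball_r\text{ on }[T,T']\big]\ge1-\gamma\qquad\text{for all }x_0\in\ball_R
\end{equation}
under all errors of level $c/\log(1/\delta)$.
\end{crl}

\begin{proof}
Let $\bar L=1+\max_{\ball_R}L$, and choose $R^*>R$ with $L\ge3\bar L/\gamma$ on the sphere $\nrm x=R^*$. Let $l=\min_{\nrm x=r}L(x)$ and $\theta=1\land(\gamma l/12)$. Choose $r_0\in(0,r)$ with $L\le\theta$ on $\ball_{r_0}$. Let $\bar\alpha>0$ be the minimum of $\alpha$ over $r_0/2\le\nrm x\le R^*$, and put $T=1+3\bar L/(\bar\alpha\gamma)$.

Take a smooth, compactly supported $\chi$ equal to one on $\ball_{R^*}$. Replace $f,\sigma,\alpha$ by $\chi^2f,\chi\sigma,\chi^2\alpha$, and cut $L$ off outside a neighborhood of the support of $\chi$. Definition \ref{dfn:clf} still holds, and the data are now bounded. Trajectories are unchanged while they stay in $\ball_{R^*}$.

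Apply Theorem \ref{thm:main} with $\eta=\theta/(4(1+T'))$, $\nu=c_1/\log(1/\delta)$ and $\eps=c_2\nu$. If $c_1,c_2,\bar\delta$ are small, the right-hand side of \eqref{eqn:main} is at most $L(x_0)+\theta$ for $t=T'$. The event in \eqref{eqn:spec} can fail only in the following four ways.
\begin{enumerate}
\item The state reaches $\nrm x=R^*$ by time $T'$. By \eqref{eqn:main}, stopped at that moment, this has probability at most $\gamma/3$.
\item It stays in $r_0/2<\nrm x<R^*$ up to time $T-1$. By \eqref{eqn:main}, this has probability at most $\bar L/(\bar\alpha(T-1))=\gamma/3$.
\item It reaches $\ball_{r_0/2}$ but is outside $\ball_{r_0}$ at the sampling instant that follows this first visit. This has probability at most $C\delta/r_0^2\le\gamma/6$ for small $\delta$.
\item It is in $\ball_{r_0}$ at that instant and reaches $\nrm x=r$ within a further time $T'$. By Remark \ref{rem:restart}, this has probability at most $2\theta/l\le\gamma/6$.
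\end{enumerate}
These bounds sum to $\gamma$.
\end{proof}

\begin{rem}
By Remark \ref{rem:clf}, Corollary \ref{crl:semi} applies to every asymptotically controllable system \eqref{eqn:sys} with $\sigma=0$. For $\alpha=\alpha_3-\bar\Sigma$, Corollary \ref{crl:long} bounds the long-run average of $\alpha_3(\nrm{X_t})$ by the noise floor $\bar\Sigma$ plus an arbitrarily small $\theta$.
\end{rem}

\section{Generalizations and applications}\label{sec:appl}

We now consider all policies, randomized or not, and allow them to depend on $\eps$ and $\delta$. Whether one of them can avoid the logarithm turns out to depend on the existence of a smooth CLF.

\begin{dfn}[Smoothness gap and transient]
Let $L$ be a CLF with decay rate $\alpha$, and let the data be bounded. The smoothness gap is
\[
\theta^*=\inf\Big\{\theta\ge0:\ \text{there is }\tilde L\in\mathcal S\text{ with }\sup|\tilde L-L|<\infty\text{ and }\min_u\A^u\tilde L\le-\alpha+\theta\Big\}.
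\]
It is finite, as a mollification of $L$ shows. The least transient for a loss of rate $\theta$ is
\[
\Xi_\theta(\eps,\delta)=\inf_{\pi}\ \sup_{x_0\in\R^n,\ t\ge0}\Big\{\E\Big[L(X_t)+\int_0^t\alpha(X_s)\diff s\Big]-L(x_0)-\theta t\Big\},
\]
where $X$ obeys \eqref{eqn:sys}--\eqref{eqn:SH} with Gaussian errors of level $\eps$.
\end{dfn}

\begin{thm}[Price of non-smoothness]\label{thm:sharp}
Let $L$ be a CLF with decay rate $\alpha$, and let the data be bounded. Put $a=1$ if $\sigma$ does not depend on $u$, and $a=2$ otherwise. For each $\theta>0$ with $\theta\ne\theta^*$ there are $c,C,\bar\eps,\bar\delta>0$ such that, for all $\eps\le\bar\eps$ and $\delta\le\bar\delta$:

\emph{(i)} if $\theta>\theta^*$, then $\Xi_\theta(\eps,\delta)\le C$;

\emph{(ii)} if $\theta<\theta^*$, then
\[
c\,\eps^a\log\frac1\delta-\theta\ \le\ \Xi_\theta(\eps,\delta)\ \le\ C\eps\log\frac1\delta+\theta.
\]
Both upper bounds are achieved by deterministic policies.
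\end{thm}

\begin{proof}
\textbf{Upper bounds.} For (i), take $\tilde L$ as in the definition of $\theta^*$ for some $\theta'\in(\theta^*,\theta)$. Let $\mu(y)$ be a Borel minimizer of $u\mapsto\A^u\tilde L(y)$. Since $\A^u\tilde L$ is Lipschitz uniformly in $u$,
\[
\A^{\mu(Y_k)}\tilde L(X_s)\le-\alpha(X_s)+\theta'+C\nrm{X_s-Y_k}.
\]
On step $k$, the last term has mean at most $C(\eps+\sqrt\delta)$, which is below $\theta-\theta'$ for small $\eps,\delta$. It\^o's formula then gives $\Xi_\theta\le2\sup|\tilde L-L|$.

For (ii), use Theorem \ref{thm:main}(ii) with $\eta=\theta/2$ and with $\nu$ a large fixed multiple of $\eps$. The last bracket in \eqref{eqn:main} is then at most $\theta$ for small $\eps,\delta$.

\textbf{Averaging.} Fix any policy $\pi$ and $\eps,\delta\le1$. No constant below depends on them. With $\psi$ the error density, define
\[
\bar\A v(x)=\iint\A^uv(x)\,\pi(\diff u\,|\,y)\,\psi(y-x)\diff y.
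\]
This is the generator of a diffusion $\bar X$ whose drift $\bar f$ is the corresponding average of $f$. If $a=1$, its diffusion coefficient is $\bar\sigma=\sigma$. If $a=2$, let $\bar\sigma(x)$ be the function $(y,u)\mapsto\sigma(x,u)\psi(y-x)^{1/2}$ in $L^2(\pi(\diff u\,|\,y)\diff y)$. Expanded in an orthonormal basis, it defines an equation driven by countably many Brownian motions, which is covered by \cite{Kunita}. The $x$-derivatives fall on $f$, $\sigma$ and $\psi$, never on $\pi$. Therefore
\[
\nrm{\nabla^j\bar f}+\nrm{\nabla^j\bar\sigma}\le C_j\eps^{-j},\qquad j\ge0.
\]

For $v\in\mathcal S$, let $[v]$ be the sum of the supremum norms of its first three derivatives. Given $v_0,\alpha_0\in\mathcal S$, put
\[
v_t(x)=\E\Big[v_0(\bar X_t)+\int_0^t\alpha_0(\bar X_s)\diff s\Big],\qquad \bar X_0=x.
\]
Then $v_t\in\mathcal S$, with bounds locally uniform in $t$, and $\partial_tv_t=\bar\A v_t+\alpha_0$.

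The rescaled process $\eps^{-1}\bar X_{\eps^as}$ has the coefficients $\eps^{a-1}\bar f(\eps\,\cdot)$ and $\eps^{a/2-1}\bar\sigma(\eps\,\cdot)$. In both cases, their derivatives of positive order are bounded uniformly in $\eps$. By the variational equations, each moment of the first three derivatives of this process in its initial state is at most $C\exp(Cs)$. Scaling back gives
\begin{equation}\label{eqn:deriv}
[v_t]\le C\eps^{-2}\exp(C_0t/\eps^a).
\end{equation}
Here $C_0>0$ depends only on $f,\sigma$, while $C$ also depends on $[v_0]$ and $[\alpha_0]$.

Let $\mathcal Rv(x)=\E[v(X_\delta)+\int_0^\delta\alpha_0(X_s)\diff s]$ for the S\&H system started at $x$. By It\^o's formula, both $\mathcal Rv$ and its analogue for $\bar X$ differ from $v+\delta(\bar\A v+\alpha_0)$ by at most $C\eps^{-1}\delta^{3/2}(1+[v])$. This bounds $|\mathcal Rv_{k\delta}-v_{(k+1)\delta}|$. The operator $\mathcal R$ does not increase supremum distances, and $\{X_{k\delta}\}_k$ is a Markov chain. Telescoping and using \eqref{eqn:deriv}, we get, for every multiple $T$ of $\delta$,
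\begin{equation}\label{eqn:weak}
\Big|\E\Big[v_0(X_T)+\int_0^T\alpha_0(X_s)\diff s\Big]-v_T(x_0)\Big|\le CT\sqrt\delta\,\eps^{-3}\exp(C_0T/\eps^a).
\end{equation}

\textbf{Lower bound.} Put $\Delta=(\theta^*-\theta)/4$ and $T_0=\eps^a\log(1/\delta)/(4C_0)$. Let $B\ge0$ be the supremum in the definition of $\Xi_\theta$ for the policy $\pi$. We may assume that $B$ is finite. We show that $B\ge\Delta T_0-\theta$ once $\delta$ is small.

This is trivial if $T_0\le\theta/\Delta$. Otherwise $\eps\ge c/\log(1/\delta)$. Let $T$ be the largest multiple of $\delta$ not exceeding $T_0$, so that $T\ge T_0/2$ for small $\delta$. Choose $v_0,\alpha_0\in\mathcal S$, independently of $\pi,\eps,\delta$, with $|v_0-L|\le\theta/2$ and $|\alpha_0-\alpha|\le\Delta/2$. The right-hand side of \eqref{eqn:weak} is at most $CT\delta^{1/4}\log^3(1/\delta)$, which is at most $\Delta T$ for small $\delta$. Hence
\[
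v_T\le v_0+B+\theta+(\theta+\tfrac32\Delta)T.
\]
The function $\tilde L=\frac1T\int_0^Tv_t\diff t$ belongs to $\mathcal S$ and differs from $L$ by a bounded function. It satisfies
\[
\min_u\A^u\tilde L\le\bar\A\tilde L=-\alpha_0+\frac{v_T-v_0}T\le-\alpha+\theta+2\Delta+\frac{B+\theta}T.
\]
Since $\theta^*=\theta+4\Delta$, the definition of $\theta^*$ forces $B+\theta\ge2\Delta T\ge\Delta T_0$.
\end{proof}

A degree argument in the manner of \cite{Brockett,KZ} shows that the gap is positive for a large class of systems. It also shows that the error level in Corollary \ref{crl:semi} has the right order.

\begin{crl}[Failure of Brockett's condition]\label{crl:brockett}
Let $\sigma=0$, and suppose that $\bigcup_{x\in\ball_R}\co f(x,\U)$ is not a neighborhood of the origin.

\emph{(i)} If the data are bounded, the CLF $L$ is radially unbounded, and $\alpha(x)\ge\bar\alpha>0$ for $\nrm x\ge R$, then $\theta^*\ge\bar\alpha$.

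\emph{(ii)} Let $0<r<R\le R^*$, $\gamma\in(0,1)$ and $T'\ge2T>0$. The data need not be bounded. There is $C$ such that, for all small $\delta$, no policy achieves \eqref{eqn:spec} under Gaussian errors of a level $\eps\in[C/\log(1/\delta),1]$.
\end{crl}

\begin{proof}
Let $F$ be a continuous field on $\ball_R$ with $F(x)\in\co f(x,\U)$ and with no zero on the sphere $\nrm x=R$. Its degree on the sphere must be zero, since otherwise $F(\ball_R)$ would be a neighborhood of the origin. In each part we assume the contrary of the claim and produce such a field with non-zero degree.

(i) If $\theta^*<\bar\alpha$, there is a smooth, radially unbounded $\tilde L$ with $\min_u\nabla\tilde L(x)f(x,u)<0$ for $\nrm x\ge R$. A partition of unity gives a field $F$ as above with $\nabla\tilde L\,F<0$ on the sphere. So $F$ is homotopic there to $-\nabla\tilde L^\top$. By Krasnosel'skii's theorem \cite[Section 12]{KZ}, if the gradient of a radially unbounded $\mathcal C^1$ function has no zero in $\nrm x\ge R$, then its degree on the sphere is one. Hence $F$ has degree $(-1)^n$.

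(ii) Cut $f$ off outside $\ball_{R^*}$, which does not affect \eqref{eqn:spec}. Then \eqref{eqn:weak} applies with $a=1$, and $\bar X_t=\Phi_t(x_0)$ is the flow of $\bar f$. Suppose that \eqref{eqn:spec} holds with $\eps\ge4C_0T'/\log(1/\delta)$. At each sampling instant $t\le T'$, use \eqref{eqn:weak} with $\alpha_0=0$ and $v_0(x)=(1+\nrm{x-\Phi_t(x_0)}^2)^{1/2}$. We obtain
\[
\E\big(1+\nrm{X_t-\Phi_t(x_0)}^2\big)^{1/2}-1\le C\delta^{1/4}\log^3(1/\delta).
\]
Both trajectories have bounded speed. So, for small $\delta$, \eqref{eqn:spec} implies $\nrm{\Phi_t(x)}<R$ for all $x\in\ball_R$ and $t\in[T,2T]$.

Every $s\in(0,T]$ has a multiple in $[T,2T]$. Thus $\Phi_s(x)\ne x$ on the sphere, and in particular $\bar f(x)\ne0$ there. The homotopy $(\Phi_s(x)-x)/s$ joins $\bar f$ to $(\Phi_T(x)-x)/T$, which points strictly inward. Hence $\bar f$ has degree $(-1)^n$.
\end{proof}

As an application, consider the wheeled robot
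\[
\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2,\qquad x\in\R^3,\quad u\in[-1,1]^2.
\]
Let $L(x)$ be the minimal time needed to reach the origin. Then $L(x)\ge\nrm x/\sqrt2$. By the Chow--Rashevskii theorem and invariance under rigid motions, the travel time between two states tends to zero uniformly with their distance. So $L$ is uniformly continuous. By dynamic programming, it is a CLF with $\alpha(x)=\nrm x\land1$, and the data are bounded. On $\ball_1$ we have $\cos x_3>0$, so no velocity $(0,s,0)$ with $s\ne0$ is available. Corollary \ref{crl:brockett} therefore applies with $R=1$ and gives $\theta^*\ge1$.

Fix $\theta\in(0,1)$ and a sufficiently small level $\eps$ of Gaussian sensor noise. By Corollary \ref{crl:long}, one deterministic static feedback keeps the long-run average of $\nrm{X_t}\land1$ at most $\theta$ a.s., from every initial state and for all small $\delta$. By Theorem \ref{thm:sharp}, the least transient grows like $\eps\log(1/\delta)$ as $\delta\to0$, even if the policy is redesigned for each $\delta$.

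When the control enters the diffusion, Theorem \ref{thm:sharp} still determines the dependence on $\delta$, but it places the coefficient of $\log(1/\delta)$ only between the orders $\eps^2$ and $\eps$. We do not know the exact order in that case.

\end{document}
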